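# Learning Monotone Functions with Small DNFs and CNFs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\{-1,1\}^n\to\{-1,1\}$ be a monotone function that has a DNF and a CNF of total size $s$. We show that $f$ can be learned to any constant accuracy from uniform random examples in time $\mathrm{poly}(n)\cdot s^{o(1)}$. For arbitrary accuracy $\epsilon$, the time is $\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\log^2(1/\epsilon))}$.

O'Donnell and Servedio achieved polynomial time for two weaker size measures, decision tree size and partition size, with exponent $O(1/\epsilon^2)$. They asked about the present measure, and showed that the inequality behind their algorithm fails for it. Our algorithm grows decision trees that make very few queries inside a random block of coordinates, and uses these trees to define a kernel for regression.

## 1 Introduction

### 1.1 Size measures and efficient learning.

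A learning algorithm is efficient if its running time is polynomial in the number of variables and in the size of the target function. The strength of such a guarantee depends on how size is measured. Four standard measures form a chain:
$$DT(f)\ \ge\ P(f)\ \ge\ CDNF(f)\ \ge\ DNF(f).$$
Here $DT(f)$ is decision tree size and $DNF(f)$ is DNF size. The *partition size* $P(f)$ is the least number of disjoint monochromatic subcubes that cover $\{-1,1\}^n$. Dropping disjointness gives the *subcube covering complexity* $CDNF(f)$, which equals DNF size plus CNF size. We ask how far down this chain monotone functions can be learned in polynomial time from uniform random examples.

### 1.2 Background: monotone functions and subcube covers.

Bshouty and Tamon [4] learned all monotone functions in time $2^{\tilde O(\sqrt n/\epsilon)}$. O'Donnell and Servedio [18] obtained time $\mathrm{poly}(n,P(f)^{1/\epsilon^2})$. They proved that the average sensitivity $\mathrm I(f)$ is at most $\sqrt{\log P(f)}$, and used Friedgut's theorem [12] to learn in time $\mathrm{poly}(n)\,2^{O(\mathrm I(f)^2/\epsilon^2)}$. Later work studied trees grown by querying influential variables [1, 2].

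At the other end of the chain, Foroughmand-Araabi and Goliaei [11] recently showed that no statistical query algorithm learns monotone functions to constant accuracy in time polynomial in $n$ and $DNF(f)$.

The remaining measure, $CDNF(f)$, is the subject of Section 6 of [18]. That section asks whether the results of [18] extend to it, and constructs a monotone $f$ with $\mathrm I(f)=\Omega((\log CDNF(f))^{0.61})$. The bound $2^{O(\mathrm I(f)^2)}$ can therefore be superpolynomial. Polynomial time is known when membership queries are allowed [3]. From random examples, the best bound we know in the literature is $\mathrm{poly}(n)\,s^{O(\log s)}$ for constant accuracy and $s=CDNF(f)$. It comes from the monotone DNF algorithms of Servedio [19] and Feldman [10].

### 1.3 The main learning result.

**Theorem 1** *There is an algorithm with the following property. Given $s\ge4$, $0<\epsilon,\delta<1/2$, and uniform random examples of a monotone $f:\{-1,1\}^n\to\{-1,1\}$ with $CDNF(f)\le s$, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. Its running time is*
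$$\mathrm{poly}(n,\log(1/\delta))\cdot(s/\epsilon)^{O(\kappa)},\qquad \kappa=\min\Big\{\log^2(1/\epsilon),\ \frac{1}{\epsilon^2(\log\log s)^{1/3}}\Big\}.$$

This answers the learning question of [18], and it improves their exponent from $1/\epsilon^2$ to $\log^2(1/\epsilon)$. For fixed $\epsilon$ the exponent tends to zero, so the dependence on $s$ is smaller than the cost of writing down the cover. The same proof learns monotone functions of sensitivity or degree $d$ to constant accuracy in time $\mathrm{poly}(n)\,2^{o(d)}$.

### 1.4 The approach: trees that are shallow on a random block.

The main step replaces the square of the average sensitivity in the exponent by nearly its first power. Here is a simplified statement; the full one is Theorem 5.

**Theorem 2** *Let $s$ be large and $I\ge1$. For constant accuracy and confidence, monotone functions with $CDNF(f)\le s$ and $\mathrm I(f)\le I$ can be learned in time*
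$$\mathrm{poly}(n)\cdot 2^{O(I(\log\log\log s)^2+\log s/\log\log s)}.$$

After this, a slight saving over the easy bound $\mathrm I(f)=O(\log s)$ suffices. Section 3 supplies one.

For Theorem 2, let $A$ be a random set of coordinates of density $\mathrm{poly}(\log\log s)/\log s$. Then $f$ is approximated by a tree that makes $\mathrm{poly}(\log s)$ queries, only $\mathrm{poly}(\log\log s)$ of them in $A$. The learner keeps an estimate $g$ of a smoothed version of $f$, and repeats three steps.

1. It uses $g$ to grow a greedy tree with similar query budgets for each $A$. If $g$ predicts the means and influences at the leaves correctly, these trees approximate $f$.
2. It corrects $g$ by regression, with a kernel built from the trees. The small budget inside $A$ makes this kernel cheap to estimate.
3. It compresses the corrected estimate, so that evaluation costs do not compound from round to round.

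Step 1 is analyzed with the inequality of O'Donnell, Saks, Schramm and Servedio [17], as in [1, 2]. Step 3 adapts the Cartesian grid of Gheorghiu [13], which was introduced for agnostic learning with membership queries. We apply it only to the learner's own estimate. The outer loop is a potential argument of the kind used in [10, 20]. The main new ingredients are the trees with two budgets and the kernel.

## 2 Preliminaries

### 2.1 Learning and Fourier representation.

Unless stated otherwise, inputs are uniform, norms are $L^2$ norms, and $\log$ is base two. The error of a hypothesis is the probability that it differs from $f$. Time bounds also bound the time to evaluate the hypothesis. We treat real arithmetic and biased coin tosses as exact; polynomially many bits of precision in the running time suffice. To *clip* a function is to truncate its values to $[-1,1]$.

Write $v=\sum_S\hat v(S)\chi_S$ and $\partial_jv(x)=\frac12(v(x^{j=1})-v(x^{j=-1}))$. The noise operator $T_\theta$ multiplies $\hat v(S)$ by $\theta^{|S|}$. For $\theta\in[0,1]$ it averages over resampling each coordinate with probability $1-\theta$, so it preserves monotonicity.

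For Boolean $f$, let $\mathrm{sens}(x)$ be the number of coordinates sensitive at $x$. Then
$$\mathrm I(f)=\mathbf E[\mathrm{sens}]=\sum_S|S|\hat f(S)^2,\qquad \mathbf E[\mathrm{sens}^2]=\sum_S|S|^2\hat f(S)^2.$$
If $f$ is monotone, coordinate $j$ is sensitive with probability $\hat f(\{j\})$.

For a subcube $\rho$, we write $\mathbf E_\rho$, $\mathrm{Var}_\rho$ and $\mathrm{Cov}_\rho$ for quantities under the uniform distribution on $\rho$. If $j$ is free in $\rho$, then $\mathbf E_\rho[\partial_jv]=\mathbf E_\rho[x_jv]$.

We use the two-function form of the inequality of [17].

**Theorem 3 ([17])** *Suppose a decision tree computes $\phi:\{-1,1\}^n\to\{-1,1\}$ and queries $x_j$ with probability $\delta_j$. Then every real-valued $G$ satisfies $|\mathrm{Cov}(\phi,G)|\le\sum_j\delta_j\,\mathbf E|\partial_jG|$.*

### 2.2 Certificates and complexity measures.

A *certificate* for $x$ is a set $C$ such that $f$ is constant on $\{y:y_C=x_C\}$. It contains every coordinate sensitive at $x$. If $f(x)\ne f(y)$, then any certificates for $x$ and $y$ share a coordinate on which $x$ and $y$ differ. We call this the *conflict property*. It has the following standard consequence (see [5]).

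**Fact 1** *Given any family of monochromatic subcubes of codimension at most $r$, some decision tree of depth at most $r^2$ agrees with $f$ on their union.*

**Proof:** For up to $r$ rounds, choose a $1$-subcube of the family consistent with the answers so far, and query its fixed coordinates. Output $1$ if a consistent $1$-subcube remains, and $-1$ otherwise. This is correct on the $1$-subcubes. If the input lies in a $(-1)$-subcube, every round queries a new fixed coordinate of that subcube, so no consistent $1$-subcube remains at the end. ∎

**Definition 1** *For a positive integer $w$, we call $f$ $w$-certified if it has a decision tree $\mathcal T_f$ of expected depth at most $w^2$ with the following property. Each leaf is labelled by a certificate for the inputs reaching it, and the label $C(x)$ reached by $x$ satisfies*
$$\mathbf E|C(x)|^2\le w^2,\qquad \Pr[|C(x)|>w]\le2^{-w/2}.$$

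Such a function has $\mathbf E[\mathrm{sens}^2]\le w^2$ and $\mathrm I(f)\le w$.

**Lemma 2** *A monotone $f$ is $w$-certified if $w\ge2\log CDNF(f)+4$, and also if $w\ge\max_x\mathrm{sens}(x)$.*

**Proof:** In both cases we label each leaf by a minimal certificate contained in its path. By monotonicity this is a minterm or a maxterm.

The size of a minterm or maxterm is at most the maximum sensitivity. So Fact 1 gives the second claim.

Now let $s=CDNF(f)\ge2$. A $1$-subcube cannot contain two minimal $1$-inputs, since it would contain their meet. The dual statement also holds, so there are at most $s$ minterms and maxterms in total. Hence $\Pr[|C(x)|\ge j]\le s2^{-j}$, which gives both bounds on $C(x)$.

For the tree we follow Ehrenfeucht and Haussler [8]. Fix a cover of size $s$. At any node, some surviving subcube has at most $\log s$ unqueried fixed coordinates, and it conflicts with every surviving subcube of the other color. So some query has an answer that eliminates a $1/\log s$ fraction of one color class. Make that query; the favorable answer has probability $1/2$. After at most $2\log^2s+2$ favorable answers, one class is empty. The expected depth is therefore at most $4\log^2s+4\le w^2$. ∎

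For $A\subseteq[n]$, an *$A$-line* is a subcube whose set of free coordinates is $A$.

**Lemma 3** *Let $f$ be $w$-certified and let $u\ge1$ be an integer. Let $A$ contain each coordinate independently with probability at most $u/w$. There are Boolean functions $f_A$, computed on every $A$-line by a tree of depth at most $4u^2$, such that*
$$\mathbf E_A\|f-f_A\|^2\le4(2^{-w/2}+e^{-u/3}).$$

**Proof:** On each line, apply Fact 1 to the certificates $C(x)$ with $|C(x)\cap A|\le2u$. If $|C(x)|\le w$, the Chernoff bound shows that this condition fails with probability at most $e^{-u/3}$. ∎

## 3 The average sensitivity of certified monotone functions

The next bound implies that average sensitivity is $o(\text{maximum sensitivity})$ for monotone functions, as Servedio and Tan had asked (see [16]). We need it only as a tool and have not optimized it. The accounting of variance across scales is similar to that of Newman and Piza [15] in first-passage percolation.

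**Theorem 4** *If $f$ is monotone and $w$-certified, with $w\ge16$, then $\mathrm I(f)=O\big(w\sqrt{\log\log w/\log w}\big)$.*

**Proof:** Add dummy variables so that $w$ divides $n$, and fix $\gamma>0$. For a subcube $\rho$ and a free coordinate $i$, put
$$\iota_i=\Pr_{x\in\rho}[i\text{ is sensitive at }x],\qquad c_i=\Pr_{x\in\rho}[i\in C(x)].$$
Let $V=\mathrm{Var}_\rho(f)$ and $\Psi=\sum_{i\text{ free}}(\iota_i-\gamma c_i)$. Querying $x_i$ decreases $V$ by $\iota_i^2$ in expectation, by monotonicity. It decreases $\Psi$ by $\iota_i-\gamma c_i$ in expectation. For independent $x,y\in\rho$, the conflict property gives
$$V=2\Pr[f(x)\ne f(y)]\le2\sum_{i\text{ free}}c_i^2.$$

We reveal a uniform input $x$ gradually, keeping a pool $U$ that contains all free coordinates. Start with $U=[n]$, and repeat the following until $|U|=n/w$.

(a) While some free $i$ has $\iota_i<\gamma c_i$, query it.

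(b) Remove a uniformly random element from $U$, and query it if it is free.

Step (a) does not decrease $\mathbf E\Psi$ or increase $\mathbf EV$. When it ends, $\sum\iota_i^2\ge\gamma^2V/2$. If $|U|=j$, step (b) therefore multiplies $\mathbf E\Psi$ by $1-1/j$ and multiplies $\mathbf EV$ by at most $e^{-\gamma^2/(2j)}$. At the end,
$$\mathbf E\Psi\ge\frac{\mathrm I(f)-\gamma w}{w},\qquad \mathbf EV\le(2/w)^{\gamma^2/2}.$$

Let $b$ be the minority value of $f$ on the final subcube. Its conditional probability is at most $V/2$. Counting each sensitive edge from its endpoint of value $b$ gives
$$\Psi\le2\,\mathbf E_\rho\big[\mathbf 1_{f(x)=b}\,|C(x)\cap U|\big].$$
The final pool is a uniform set of size $n/w$, independent of $x$. Hence $\mathbf E|C(x)\cap U|^2\le\mathbf E|C(x)|/w+\mathbf E|C(x)|^2/w^2\le2$. Cauchy–Schwarz now gives $\mathbf E\Psi\le2\sqrt{\mathbf EV}$, and so
$$\mathrm I(f)\le\gamma w+2w(2/w)^{\gamma^2/4}.$$
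Take $\gamma^2=4\ln\ln w/\ln(w/2)$. ∎

## 4 Learning certified monotone functions

### 4.1 Parameters and smoothing.

Throughout this section $f$ is monotone and $w$-certified, where
$$0<\epsilon\le2^{-20},\qquad w\ge\max\{400\log(1/\epsilon),\ (\log n)^{1/3}\}.$$
Set
$$\Lambda=\lceil\log(w/\epsilon)\rceil,\quad \eta=2^{-\Lambda},\quad \nu=\eta^{36},\quad t=\Lambda^3,\quad q=\lceil w/t\rceil.$$
Then $\eta\le\epsilon/w$, $\ 300\Lambda\le t\le1/\eta$, and $w\ge200\Lambda$. A *random block* contains each coordinate independently with probability $1/q\le t/w$.

**Theorem 5** *Suppose the learner is given $w$, $\epsilon$, a number $\vartheta\in(0,1]$ and an integer $k\ge1$ such that $F=T_\vartheta f$ satisfies*
$$\|f-F\|^2\le\epsilon,\qquad \sum_{|S|>k}\Big(1+\frac{|S|}{w}\Big)\hat F(S)^2\le(\epsilon/t)^3.\tag{1}$$
*Then from uniform random examples it can output a hypothesis of expected error $O(\epsilon)$ in time*
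$$\mathrm{poly}(n)\cdot2^{O(k\log(t/\epsilon)+q\Lambda^2)}.\tag{2}$$

We call a quantity *feasible* if it has a bound of the form (2). The proof occupies Sections 4.1–4.5.

We first approximate $F$ by a signed combination of much noisier versions of $f$. Let
$$p(y)=\Pr[\mathrm{Bin}(20\Lambda,y)\ge2\Lambda]=\sum_{l=2\Lambda}^{20\Lambda}b_ly^l.$$
Expanding the binomial probabilities gives $\sum|b_l|\le3^{20\Lambda}\le\beta$, where $\beta=\eta^{-32}$. By Hoeffding's inequality, $1-p(y)\le\eta^3$ for $y\in[1/e,1]$. With $\sigma=e^{-1/k}$, define
$$f^*=T_{\sigma^\Lambda}f,\qquad N_l=T_{\vartheta\sigma^{l-\Lambda}},\qquad L=\sum_lb_lN_l,\qquad L^+=\sum_l|b_l|N_l.$$
The learner will maintain an estimate of $f^*$.

Put $G=Lf^*$ and $G^+=L^+f^*$. Then $\hat G(S)=p(\sigma^{|S|})\hat F(S)$, so $\|G\|\le1$. Splitting at degree $k$, and using (1), $\mathrm I(f)\le w$ and $\eta^2\le\epsilon/t$, we get
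$$\sum_S\Big(1+\frac{|S|}w\Big)\big(\hat F(S)-\hat G(S)\big)^2\le3(\epsilon/t)^3.\tag{3}$$
In particular $\|f-G\|^2=O(\epsilon)$. Since $F$ and all the $N_lf^*$ are monotone, we also have the pointwise bounds
$$|\partial_jG|\le\partial_jG+2|\partial_j(F-G)|,\qquad |\partial_jG|\le\partial_jG^+.\tag{4}$$
We will use the first bound inside a random block and the second outside it.

### 4.2 Decision trees with two budgets.

The following trees appear only in the analysis.

**Lemma 4** *For each $A$ there is a randomized decision tree $\tilde f_A$ such that the following hold on average over a random block $A$, a uniform input, and the tree's coins. It errs with probability at most $\epsilon$, makes at most $t^2/\epsilon$ queries in $A$, and makes at most $\eta^{-3}$ queries outside $A$.*

**Proof:** On input $x$, consider $r=\lceil t/\epsilon\rceil$ rounds. In round $j$, form $z^j$ from $x$ by giving fresh random values to the unqueried coordinates of $A$. Simulate $\mathcal T_f$ on $z^j$, which requires new queries only outside $A$. Then query $x$ on $C(z^j)\cap A$.

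Given the history before round $j$, the input $x$ is uniform on a subcube, and $z^j$ is uniform on the same subcube. Thus $z^j$ is uniform for every fixed $A$. On average, a round makes at most $w^2$ queries outside $A$ and at most $w/q\le t$ inside.

Suppose $f(z^j)\ne f(x)$. Then $z^j$ and $x$ differ at some $i\in C(z^j)\cap C(x)$. This coordinate lies in $A$ and is first queried in round $j$. So there are at most $|C(x)\cap A|$ such rounds.

The tree $\tilde f_A$ chooses $j\in[r]$ uniformly and outputs $f(z^j)$ as soon as it is known. Its error is at most $t/r\le\epsilon$. Its expected query counts are at most $(r-1)t\le t^2/\epsilon$ and $rw^2\le\eta^{-3}$. ∎

We now describe the learner's trees. Define thresholds and budgets by
$$\tau_{\rm in}=(\epsilon/t)^2,\quad\tau_{\rm out}=\eta^4,\quad D_{\rm in}=\lceil(\epsilon\tau_{\rm in})^{-2}\rceil,\quad D_{\rm out}=\lceil\beta^2(\epsilon\tau_{\rm out})^{-2}\rceil.$$
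Note that $\tau_{\rm in}\ge\eta^4$.

Let $g:\{-1,1\}^n\to[-1,1]$ be the current estimate. For any subcube $\rho$ and free $j$, the learner can estimate
$$\mathbf E_\rho[Lg],\qquad\mathbf E_\rho[x_jLg],\qquad\mathbf E_\rho[x_jL^+g]$$
by evaluating $g$ at random points. It draws one list of $\mathrm{poly}(n,1/\eta)$ random strings and uses this list for every $\rho$ and $j$. There are $3^n$ subcubes, so by Hoeffding's inequality all the estimates are within $\eta^4$ of their true values with probability at least $1-\eta$. In that case we call them *accurate*.

For each $A$, define a tree $\mathcal T_A$ as follows. At node $\rho$, a free coordinate $j$ is *eligible* if

- $j\in A$ and the estimate of $\mathbf E_\rho[x_jLg]$ is at least $2\tau_{\rm in}$, or
- $j\notin A$ and the estimate of $\mathbf E_\rho[x_jL^+g]$ is at least $2\tau_{\rm out}$.

If the path has already made $D_{\rm in}$ queries in $A$ or $D_{\rm out}$ queries outside it, the node is a *cut* leaf. Otherwise query the first eligible coordinate, and stop if there is none. These trees are never written down; the learner computes a path when it needs one.

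Let $\Pi_A$ be the orthogonal projection onto the functions that have degree at most one on each leaf of $\mathcal T_A$. Put $\Pi=\mathbf E_A\Pi_A$. Define two seminorms by
$$\|v\|_\Pi^2=\langle v,\Pi v\rangle=\mathop{\mathbf E}_{A,\rho}\Big[\mathbf E_\rho[v]^2+\sum_{j\text{ free}}\mathbf E_\rho[x_jv]^2\Big],\qquad \Delta(v)=\max_l\|N_lv\|_\Pi.$$
Here $\rho$ is the leaf of $\mathcal T_A$ reached by a uniform input. Both seminorms are at most $\|v\|$.

**Proposition 5** *If the estimates are accurate and $\Delta(f^*-g)\le\eta^{35}$, then*
$$\mathop{\mathbf E}_{A,\rho}\ \mathbf E_\rho\big[(f-\mathbf E_\rho[Lg])^2\big]=O(\epsilon).$$

**Proof:** Let $h=f^*-g$. Then $\|Lh\|_\Pi$ and $\|L^+h\|_\Pi$ are at most $\beta\Delta(h)\le\eta^3$.

We first show that cut leaves are rare. Along $\mathcal T_A$, the conditional mean of $Lg$ is a martingale. Each query in $A$ changes it by at least $\tau_{\rm in}$ in absolute value. Its final second moment, averaged over $A$, is at most $(\|G\|+\|Lh\|_\Pi)^2\le4$. So the expected number of queries in $A$ is at most $4/\tau_{\rm in}^2$. Since $|L^+g|\le\beta$, the same argument bounds the expected number outside $A$ by $\beta^2/\tau_{\rm out}^2$. By Markov's inequality, $\Pr[\rho\text{ is cut}]\le5\epsilon^2$.

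At a leaf that is not cut, no coordinate is eligible. So (4) gives, for free $j$,
$$\mathbf E_\rho|\partial_jG|\le\begin{cases}3\tau_{\rm in}+|\mathbf E_\rho[x_jLh]|+2\,\mathbf E_\rho|\partial_j(F-G)| & \text{if } j\in A,\\[2pt] 3\tau_{\rm out}+|\mathbf E_\rho[x_jL^+h]| & \text{if } j\notin A.\end{cases}$$
Also, (3) gives $\mathbf E_A\sum_{j\in A}\|\partial_j(F-G)\|^2\le3t(\epsilon/t)^3$.

Apply Theorem 3 inside $\rho$ to $\tilde f_A$ and $G$, and average over the coins of $\tilde f_A$. Let $\delta_j$ be the resulting query probabilities. By Lemma 4,
$$\mathop{\mathbf E}_{A,\rho}\sum_{j\in A}\delta_j\le t^2/\epsilon\le\eta^{-3},\qquad \mathop{\mathbf E}_{A,\rho}\sum_{j\notin A}\delta_j\le\eta^{-3}.$$
By Cauchy–Schwarz and $\delta_j^2\le\delta_j$, the leaves that are not cut contribute at most
$$3\tau_{\rm in}\frac{t^2}\epsilon+3\tau_{\rm out}\eta^{-3}+2\eta^{-3/2}\eta^3+2\sqrt{\frac{t^2}\epsilon\cdot\frac{3\epsilon^3}{t^2}}=O(\epsilon)$$
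to $\mathbf E\,\mathrm{Cov}_\rho(\tilde f_A,G)$. The cut leaves contribute at most $\sqrt{5\epsilon^2}\,\|G\|=O(\epsilon)$.

Now $\mathrm{Var}_\rho(G)\le\mathrm{Var}_\rho(G-\tilde f_A)+2\,\mathrm{Cov}_\rho(\tilde f_A,G)$, and $\mathbf E\|G-\tilde f_A\|^2=O(\epsilon)$. Hence $\mathbf E\,\mathrm{Var}_\rho(G)=O(\epsilon)$. Finally,
$$f-\mathbf E_\rho[Lg]=(f-G)+(G-\mathbf E_\rho G)+\mathbf E_\rho[Lh],$$
and each of the three terms has mean square $O(\epsilon)$. ∎

### 4.3 Correcting the estimate.

We next show how to improve $g$ when $\Delta(f^*-g)$ is large. This subsection uses only the two budgets of the trees, so it applies whether or not the estimates are accurate. We assume that $g$ can be evaluated in feasible time.

The kernel has two components. The first is a degree cutoff made from very strong noise. Signed combinations of noise operators are a familiar way to filter by degree (see, e.g., [7]); the version we need is proved in Appendix A. Put $k'=73k$.

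**Lemma 6** *There is an explicit operator $H=\sum_{i=0}^{k'}a_iT_{\theta_i}$, with $0\le\theta_i\le1/D_{\rm in}$ and $\sum|a_i|\le(2eD_{\rm in})^{k'}$, that satisfies $0\preceq H\preceq\mathrm{Id}$ and fixes every function of degree at most $k'$.*

The second component is a Markov chain. From a point $x$, choose a random block $A$, and let $A'$ contain each element of $A$ independently with probability $1/2$. Resample those coordinates of $A'$ that $\mathcal T_A$ does not query on $x$. Call the transition operator $R$.

Given $A$, this step acts on each leaf of $\mathcal T_A$ by multiplying that leaf's character $\chi_S$ by $2^{-|S\cap A|}$. So $R$ is self-adjoint, and
$$\tfrac12\Pi\preceq R\preceq\mathrm{Id}.\tag{5}$$

Let $D=D_{\rm in}+D_{\rm out}+1$ and $M=\lceil2q\ln D\rceil=O(q\Lambda)$. Define
$$K=\mathop{\mathbf E}_l\big[N_l\,\Pi\,H\,R^M\,H\,\Pi\,N_l\big],\qquad \lambda=\frac{(\nu^8/32)^M}{20\Lambda},$$
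where $l$ is uniform in $\{2\Lambda,\dots,20\Lambda\}$. Then $0\preceq K\preceq\mathrm{Id}$, and $1/\lambda$ is feasible.

**Lemma 7** *If $\|h\|\le1$ and $\Delta(h)\ge\nu$, then $\langle h,Kh\rangle\ge\lambda$.*

**Proof:** Choose $l$ so that $a=N_lh$ has $\|a\|_\Pi\ge\nu$. Put $v=\Pi a$ and $u=Hv$. All three functions have norm at most one. Since $l\ge2\Lambda$, we have $\|a-Ha\|\le\sigma^{\Lambda k'}=e^{-73\Lambda}\le\nu^2/2$. Therefore
$$\|u\|\ge\langle a,u\rangle=\langle Ha,\Pi a\rangle\ge\nu^2/2.$$
By Cauchy–Schwarz for $\|\cdot\|_\Pi$, and since $H\succeq H^2$,
$$\|u\|_\Pi\ge\langle a,\Pi u\rangle=\langle v,Hv\rangle\ge\|u\|^2\ge\nu^4/4.$$
So (5) gives $\langle u,Ru\rangle\ge\nu^8/32$. Jensen's inequality in an eigenbasis of $R$, with $\|u\|\le1$, gives $\langle u,R^Mu\rangle\ge(\nu^8/32)^M$. This is one of at most $20\Lambda$ nonnegative terms whose average is $\langle h,Kh\rangle$. ∎

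Write $(Kv)(x)=\mathbf E_y[K(x,y)v(y)]$. The next lemma is where the small budget $D_{\rm in}$ is used.

**Lemma 8** *There are a feasible $B\ge1$ and an estimator $\tilde K_\omega(x,y)$, computable in feasible time from $x$, $y$ and a random string $\omega$, such that for all $x,y$,*
$$\mathbf E_\omega\tilde K_\omega(x,y)=K(x,y),\qquad\mathbf E_\omega\tilde K_\omega(x,y)^2\le B^2.$$

**Proof:** Let $\phi_\rho$ be the density of the uniform distribution on a subcube $\rho$, and write $\phi_x$ when $\rho=\{x\}$. Then
$$K(x,y)=\mathbf E_l\big\langle H\Pi N_l\phi_x,\ R^MH\Pi N_l\phi_y\big\rangle.$$
The function $\Pi N_l\phi_x$ is the expectation of $\Pi_A\phi_{x'}$, for a random block $A$ and a noisy copy $x'$ of $x$. If $\rho$ is the leaf of $\mathcal T_A$ containing $x'$, then
$$(\Pi_A\phi_{x'})(z)=\phi_\rho(z)\Big(1+\sum_{j\text{ free}}x'_jz_j\Big).$$
Each $\phi_\rho(z)(1+x'_jz_j)$ is itself a subcube density. So $\Pi_A\phi_{x'}$ is a combination of at most $n+1$ densities of subcubes of codimension at most $D$, with total absolute weight at most $2n$.

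Sample $l$, the two noisy copies and the two blocks, and expand both copies of $H$. It remains to estimate terms of the form
$$\big\langle T_{\theta'}\phi_{\rho'},\ R^MT_\theta\phi_\rho\big\rangle,\qquad 0\le\theta,\theta'\le1/D_{\rm in}.$$
Suppose $\rho$ fixes $z_i=\rho_i$ for $i\in Y$, where $|Y|\le D$. The term equals
$$\mathbf E\prod_{i\in Y}(1+\theta\rho_iz^M_i),\tag{6}$$
where $z^0$ has the product density $T_{\theta'}\phi_{\rho'}$ and $z^0,\dots,z^M$ is a run of the chain.

Draw the sets $A'_j\subseteq A_j$ for all $M$ steps in advance, and modify the run as follows. For $i\in Y$, consider the last step $j$ with $i\in A'_j$. If $i$ is resampled at that step, draw its value $b$ with probability $(1+\theta\rho_ib)/2$ instead of $1/2$. This bit never changes again. Call $i$ *missed* if there is no such step, or if the tree queries $i$ at that step.

Whether a bit is biased is decided before it is drawn. So the likelihood ratio of the modified run to the original is the product of $1+\theta\rho_iz^M_i$ over those $i\in Y$ that are not missed. Hence, under the modified run,
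$$W=\prod_{i\text{ missed}}(1+\theta\rho_iz_i^M)$$
is an unbiased estimator of (6).

Each step queries at most $D_{\rm in}$ coordinates of its block. Thus at most $MD_{\rm in}+Z$ coordinates are missed, where $Z$ counts the elements of $Y$ that lie in no $A'_j$. It follows that $0\le W\le e^M2^Z$. Each element of $Y$ is counted by $Z$ independently, with probability $(1-\frac1{2q})^M\le1/D$. So $\mathbf E[4^Z]\le e^3$ and $\mathbf E[W^2]\le e^{2M+3}$.

Summing the estimators of all the terms, we may take
$$B=(2n)^2(2eD_{\rm in})^{2k'}e^{M+2}.$$
This is feasible because $\log D_{\rm in}=O(\log(t/\epsilon))$. ∎

We now run stochastic gradient descent with a randomly estimated kernel, as in [6].

**Proposition 9** *From random examples of $f$, the learner can construct in feasible time a function $\xi:\{-1,1\}^n\to[-1,1]$, evaluable in feasible time, such that*
$$\mathbf E\|f^*-\xi\|^2\le\|f^*-g\|^2-\tfrac12\Delta(f^*-g)^2+5\nu^2.$$

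**Proof:** Applying noise to the input of a random example gives a pair $(y,b)$ with $y$ uniform, $b\in\{-1,1\}$ and $\mathbf E[b\mid y]=f^*(y)$.

Let $J=\lceil10B^2/(\lambda\nu)^2\rceil$ and $\gamma=1/(J\lambda)\le1$. Start from $g_0=g$. With a fresh pair $(y,b)$ and a fresh $\omega$ at each step, set
$$g_{j+1}=g_j+\gamma\,\big(b-g_j(y)\big)\,\tilde K_\omega(\cdot,y).$$
The learner stores $y$, $\omega$ and the scalar coefficient. Evaluating $g_j$ then takes one call to $g$ and $j$ calls to the estimator. Let $\xi$ be $g_J$, clipped.

Put $h_j=f^*-g_j$, so that $\|h_0\|\le2$. Given the past, the increment has mean $\gamma Kh_j$ and expected squared norm at most $\gamma^2B^2(1+\|h_j\|^2)$. Hence $\mathbf Eh_j=(\mathrm{Id}-\gamma K)^jh_0$, and $V_j=\mathbf E\|h_j-\mathbf Eh_j\|^2$ satisfies
$$V_{j+1}\le V_j+\gamma^2B^2(5+V_j).$$
Therefore $V_J\le5(e^{J\gamma^2B^2}-1)\le\nu^2$.

Let $\bar h=\mathbf Eh_J$. Then $\|\bar h\|\le2$ and
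$$\langle\bar h,K\bar h\rangle\le4\max_{y\ge0}\,ye^{-2y/\lambda}<4\lambda.$$
Lemma 7, applied to $\bar h/2$, gives $\Delta(\bar h)<2\nu$. So $\Delta(h_0)\le\|h_0-\bar h\|+2\nu$. The eigenvalues of $(\mathrm{Id}-\gamma K)^J$ lie in $[0,1]$, and hence
$$\|\bar h\|^2\le\|h_0\|^2-\|h_0-\bar h\|^2\le\|h_0\|^2-\tfrac12\Delta(h_0)^2+4\nu^2.$$
Finally, $\mathbf E\|h_J\|^2=\|\bar h\|^2+V_J$, and clipping does not increase the distance to $f^*$. ∎

### 4.4 Compressing the estimate.

One evaluation of $\xi$ calls $g$ many times, so iterating Proposition 9 directly would be too slow. Following [13], we rebuild $\xi$ from its values on a grid, one block at a time. On each line we use the following consequence of the Goldreich–Levin algorithm, proved in Appendix B.

**Lemma 10** *Given $d,\Gamma\ge1$ and $0<\mu<1$, there is a randomized procedure with the following properties. It queries a function $\psi:\{-1,1\}^n\to[-1,1]$ at $\mathrm{poly}(d,\Gamma,1/\mu,\log n)$ points that depend only on its coins. In time $\mathrm{poly}(n,d,\Gamma,1/\mu)$ it outputs $\psi':\{-1,1\}^n\to[-1,1]$. Whenever $c=c_1+c_2$ takes values in $[-1,1]$, with $\deg c_1\le d$ and $\sum_S|\hat c_1(S)|\le\Gamma$, we have*
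$$\mathbf E\|c-\psi'\|^2\le\|c-\psi\|^2+\|c_2\|^2+\mu.$$

**Proposition 11** *From feasibly many evaluations of any $\xi:\{-1,1\}^n\to[-1,1]$, the learner can construct $g':\{-1,1\}^n\to[-1,1]$ with*
$$\mathbf E\|f^*-g'\|^2\le\|f^*-\xi\|^2+\nu^2.$$
*The additional construction time, and the time to evaluate $g'$, have a feasible bound that does not depend on $\xi$.*

**Proof:** Put $d=\lceil6k'/q\rceil+80\Lambda$, $\ \Gamma=(4t^2+1)^d$ and $\mu=\eta^{79}$.

We first decompose $f^*$ on the lines of a random block $A$. Take $f_A$ from Lemma 3 with $u=t$. Let $P_A$ delete the Fourier terms with $|S\cap A|>d$, and set
$$c_1=P_AT_{\sigma^\Lambda}f_A,\qquad c_2=f^*-c_1.$$
For a tree of depth $4t^2$, summing over leaves shows that the Fourier coefficients of degree at most $d$ have total absolute value at most $\Gamma$. Noise and averaging preserve this bound. So on every $A$-line, $c_1$ meets the hypotheses of Lemma 10.

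The Fourier weight of $f^*$ above degree $k'$ is at most $e^{-146\Lambda}$. If $|S|\le k'$, the Chernoff bound gives $\Pr[|S\cap A|>d]\le2^{-d}$. Since $c_2$ is the orthogonal sum of $f^*-P_Af^*$ and $P_AT_{\sigma^\Lambda}(f-f_A)$,
$$\mathbf E_A\|c_2\|^2\le e^{-146\Lambda}+2^{-d}+4(2^{-w/2}+e^{-t/3})\le\mu.$$

Now assign each coordinate independently and uniformly to one of $A_1,\dots,A_q$. Each $A_j$ is distributed as a random block. Put $\xi_0=\xi$. Obtain $\xi_j$ by applying Lemma 10 to $\xi_{j-1}$ on every $A_j$-line, with one fresh set of coins shared by all these lines. (If $A_j$ is empty, do nothing.) Averaging over the lines and the partition,
$$\mathbf E\|f^*-\xi_j\|^2\le\mathbf E\|f^*-\xi_{j-1}\|^2+2\mu.$$
Since $2q\mu\le\nu^2$, the function $g'=\xi_q$ satisfies the error bound.

Let $X_j\subseteq\{-1,1\}^{A_j}$ be the query set for block $j$, and let $m$ be the query bound of Lemma 10. To evaluate $\xi_j(x)$ we need $\xi_{j-1}$ only at the points obtained by replacing $x_{A_j}$ with an element of $X_j$. So $g'$ depends only on the values of $\xi$ on $X_1\times\dots\times X_q$, and the learner stores these values. The recursion evaluates $g'$ in time $\mathrm{poly}(n,m^q)$. Since $\log n\le w^3$,
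$$q\log m=O\big(q(d\log t+\Lambda)\big)=O(k\log t+q\Lambda^2).$$
Thus $m^q$ is feasible. ∎

### 4.5 Learning in polynomial time.

**Proof of Theorem 5:** Start with $g=0$ and run $\nu^{-2}$ rounds. In each round, define the trees $\mathcal T_A$ from $g$, apply Proposition 9, and let the output of Proposition 11 be the next $g$. Every $g$ has the same feasible bound on its evaluation time, so the total time is feasible.

Let $\Delta_i$ be the value of $\Delta(f^*-g)$ in round $i$, measured with that round's trees. The potential $\|f^*-g\|^2$ starts at most one and is nonnegative. Round $i$ decreases its expectation by at least $\frac12\mathbf E\Delta_i^2-6\nu^2$. So for a uniformly random round $i$, we have $\mathbf E\Delta_i^2\le14\nu^2$.

By Markov's inequality, $\Delta_i>\eta^{35}$ with probability at most $14\eta^2$. The hypotheses of Proposition 5 thus hold in round $i$ except with probability $14\eta^2+\eta=O(\epsilon)$.

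Choose a random round and a random block $A$. Output that round's tree $\mathcal T_A$, with each leaf $\rho$ labelled by the sign of the estimate of $\mathbf E_\rho[Lg]$. A wrong sign forces squared error at least one. So by Proposition 5 the expected error is $O(\epsilon)$. ∎

**Proof of Theorems 1 and 2:** It suffices to achieve expected error $O(\epsilon)$ for $\epsilon\le2^{-20}$. One then rescales $\epsilon$ by a constant, repeats $O(\log(1/\delta))$ times, and selects a hypothesis using fresh examples. Let
$$w=\big\lceil\max\{2\log s+4,\ 400\log(1/\epsilon),\ (\log n)^{1/3}\}\big\rceil.$$
By Lemma 2, $f$ is $w$-certified. We have
$$q\Lambda^2\le w/\Lambda+\Lambda^2,\qquad \log(t/\epsilon)=O(\log\log w+\log(1/\epsilon)).$$
There are two ways to satisfy (1).

*First choice.* Given $I\ge\max\{1,\mathrm I(f)\}$, take $\vartheta=e^{-\epsilon/I}$ and $k=\lceil2(I/\epsilon)\ln(t/\epsilon)\rceil$. Then $\|f-F\|^2\le\epsilon\,\mathrm I(f)/I\le\epsilon$. The sum in (1) is at most $2\vartheta^{2k}\le(\epsilon/t)^3$. The exponent in (2) is
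$$O\big((I/\epsilon)\log^2(t/\epsilon)+w/\Lambda+\Lambda^2\big).\tag{7}$$
With the value of $I$ from Theorem 4, this is $O(w\,\epsilon^{-2}(\log w)^{-1/3})$.

*Second choice.* Take $\vartheta=1$, $\ u=\lceil24\ln(t/\epsilon)\rceil\le w$ and $k=8uw$. Apply Lemma 3 with density $u/w$. The function $f_A$ has no Fourier term with $|S\cap A|>4u^2$. By Chebyshev's inequality, each $S$ with $|S|>k$ has $|S\cap A|>4u^2$ with probability at least $1/2$. Hence
$$\sum_{|S|>k}\hat f(S)^2\le2\,\mathbf E_A\|f-f_A\|^2\le16e^{-u/3}.$$
Since $\sum|S|^2\hat f(S)^2\le w^2$, Cauchy–Schwarz bounds the sum in (1) by $8e^{-u/6}\le(\epsilon/t)^3$. The exponent in (2) is $O(w\log^2(t/\epsilon))$.

If $\epsilon\ge(\log w)^{-1/6}$, the first exponent is $O(w)$. Otherwise the second is $O(w\log^2(1/\epsilon))$. So the better choice always has exponent
$$O\big(w\cdot\min\{\log^2(1/\epsilon),\ \epsilon^{-2}(\log w)^{-1/3}\}\big).\tag{8}$$
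If $w=\lceil(\log n)^{1/3}\rceil$, then (8) is $O(w^3)=O(\log n)$, and the time is $\mathrm{poly}(n)$. Otherwise $w=\Theta(\log(s/\epsilon))$. Then (8) gives Theorem 1, and (7) gives Theorem 2. ∎

## 5 Generalizations: sensitivity, degree and real-valued functions

The proof used the subcube cover only through Lemma 2. That lemma also covers functions of small sensitivity.

**Theorem 6** *For constant accuracy and confidence, monotone Boolean functions of maximum sensitivity at most $d$, where $d\ge2$, can be learned from uniform random examples in time $\mathrm{poly}(n)\cdot2^{O(d/(\log d)^{1/3})}$. The same holds for those of degree at most $d$, and for those with at most $2^{d-1}$ nonzero Fourier coefficients.*

**Proof:** Replace $2\log s+4$ by $d$ in the choice of $w$, and apply (8).

A monotone function of sensitivity $d'$ has a minterm or maxterm of size at least $d'$. It therefore has a restriction equal to an AND or an OR of $d'$ variables. So its degree is at least $d'$, and it has at least $2^{d'-1}$ nonzero Fourier coefficients. ∎

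**Theorem 7** *Theorem 1 also holds, under square loss, for monotone functions $f:\{-1,1\}^n\to[-1,1]$ that are constant on each of $s$ subcubes covering $\{-1,1\}^n$.*

**Proof:** Take $O(1/\epsilon)$ equally spaced thresholds $a\in[-1,1]$. Each $\mathrm{sgn}(f-a)$ is monotone and has covering complexity at most $s$, and its examples can be computed from those of $f$. The average of these functions is within $\epsilon/4$ of $f$ everywhere. Learn each one to error $\epsilon/16$, and average the hypotheses. The extra factor $\mathrm{poly}(1/\epsilon)$ is absorbed by the time bound. ∎

## 6 Conclusion

Monotone functions can be learned to constant accuracy from random examples in time polynomial in their subcube covering complexity. In the chain of Section 1.1, this is the last measure before the statistical query lower bound of [11] applies.

We have not obtained time $\mathrm{poly}(n,s,1/\epsilon)$, even for decision trees. Our constants are also large, and the exponent of $s$ tends to zero slowly. By Theorem 2, a better bound on average sensitivity would speed up this decay. It would be interesting to know whether $\mathrm I(f)=O((\log CDNF(f))^{1-c})$ holds for all monotone $f$ and some $c>0$.

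## A Proof of Lemma 6

Let $\theta_i=i/(k'D_{\rm in})$ for $0\le i\le k'$. Let
$$a_i=\prod_{j\ne i}\frac{1-\theta_j}{\theta_i-\theta_j}$$
be the Lagrange weights for extrapolating from these nodes to $1$. Then $|a_i|\le(k'D_{\rm in})^{k'}/(i!\,(k'-i)!)$, and so
$$\sum_i|a_i|\le\frac{(2k'D_{\rm in})^{k'}}{k'!}\le(2eD_{\rm in})^{k'}.$$

The eigenvalue of $H$ in degree $j$ is $e_j=\sum_ia_i\theta_i^j$. This is the value at $1$ of the polynomial that interpolates $y^j$ at the nodes. So $e_j=1$ for $j\le k'$.

For $j>k'$, let $\mathsf h_r$ denote the complete homogeneous symmetric polynomial of degree $r$. The divided-difference formula for the interpolation error gives
$$1-e_j=\mathsf h_{j-k'-1}(\theta_0,\dots,\theta_{k'},1)\prod_i(1-\theta_i)=\sum_{r=0}^{j-k'-1}\mathsf h_r(\theta_0,\dots,\theta_{k'})\prod_i(1-\theta_i).$$
The terms are nonnegative, and $\sum_{r\ge0}\mathsf h_r(\theta_0,\dots,\theta_{k'})=\prod_i(1-\theta_i)^{-1}$. Hence $e_j\in[0,1]$. ∎

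## B Proof of Lemma 10

We use the Goldreich–Levin algorithm [14], in a nonadaptive and attribute-efficient form as in Feldman [9]. Identify the cube with $\mathbb F_2^n$. Put $\theta=\mu/(6\Gamma)$, and call $S$ *heavy* if $|S|\le d$ and $|\hat\psi(S)|\ge\theta$. There are at most $\theta^{-2}$ heavy sets.

The parity checks of a BCH code give vectors $v_1,\dots,v_r$, with $r=O(d\log(2n))$, such that any $S$ with $|S|\le d$ can be recovered in polynomial time from $\chi_S(v_1),\dots,\chi_S(v_r)$. (If $n\le2d$, use the unit vectors.)

Choose independent uniform $u_1,\dots,u_a$. Their $2^a-1$ nonempty subset sums $u$ are uniform and pairwise independent. Query $\psi$ at every point $u+v_i$. For fixed $S$ and $i$, the average over $u$ of $\psi(u+v_i)\chi_S(u)$ has mean $\hat\psi(S)\chi_S(v_i)$ and variance at most $1/(2^a-1)$. Take the least $a$ with $2^a-1\ge12r/(\theta^4\mu)$. By Chebyshev's inequality, with probability at least $1-\mu/12$ these averages have the correct sign for all heavy $S$ and all $i$.

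Try all $2^{a+1}$ possibilities for $\chi_S(u_1),\dots,\chi_S(u_a)$ and the sign of $\hat\psi(S)$, and decode a set from each. On the event above, the resulting list $\mathcal L$ contains every heavy set.

Estimate $\hat\psi(S)$ for $S\in\mathcal L$ using $\lceil3\cdot2^{a+1}/\mu\rceil$ fresh uniform queries. The estimates are unbiased, and their variances sum to at most $\mu/3$. Let $\psi'$ be the resulting polynomial, clipped.

Write $\psi_{\mathcal L}=\sum_{S\in\mathcal L}\hat\psi(S)\chi_S$. If $\mathcal L$ contains every heavy set, then
$$\|c-\psi_{\mathcal L}\|^2-\|c-\psi\|^2=\sum_{S\notin\mathcal L}\Big(2\hat c_1(S)\hat\psi(S)+2\hat c_2(S)\hat\psi(S)-\hat\psi(S)^2\Big)\le2\theta\Gamma+\|c_2\|^2.$$
Here $2\theta\Gamma=\mu/3$. Estimation adds at most $\mu/3$ in expectation, and clipping does not increase the distance to $c$. Since $\|c-\psi'\|^2\le4$ always, the failure event adds at most $\mu/3$. ∎
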